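\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Le}[Th]{Lemma}
\newtheorem{Co}[Th]{Corollary}
\newtheorem{rem}[Th]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Cu}{\mathcal{C}}
\newcommand{\ol}{\overline}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newenvironment{pf}{\noindent{\bf Proof.} }{\hfill$\Box$\medskip}

\title{Normality preserving augmentations from chords of a parabola}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reis da Silva and Brandts proved in 2011 that a normal matrix with $p$ eigenvalues strictly inside a parabola, and the others on it, can be augmented by $p$ rows and columns into a normal matrix with all eigenvalues on the parabola. We prove this in a few lines. Each interior eigenvalue is the midpoint of a chord, and this lets us write down an augmentation together with all its eigenvalues and eigenvectors. We then recover the full family of such augmentations without perturbation theory. Finally, we extend the existence statement to any continuous curve whose convex hull contains the spectrum of the given normal matrix. Two examples illustrate the results.
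\end{abstract}

{\bf Keywords:} normal matrix, normal augmentation problem, normal dilation, parabola.

\section{Introduction}
It is easy to border a Hermitian matrix so that it stays Hermitian. For normal matrices the corresponding problem is harder, because the conditions on the new entries are quadratic. Fan and Pall \cite{FP} determined the possible spectra when one row and column are added, and Ikramov and Elsner \cite{IE} examined the addition of one or two. Reis da Silva and Brandts \cite{RB} allowed any number of new rows and columns, but required the eigenvalues of the result to lie on a parabola $\Cu$. Their paper leads up to the following result \cite[Theorem 5.7]{RB}: if $A$ is normal, with $p$ eigenvalues strictly on the convex side of $\Cu$ and the others on $\Cu$, then $p$ new rows and columns suffice.

Their proof first moves the eigenvalues of $A$ onto $\Cu$ by a normality preserving perturbation of rank $p$. It then expresses the perturbed matrix as a polynomial in a Hermitian matrix, following Huhtanen \cite{Huh}. Finally, it identifies the perturbation with a term in the square of a larger Hermitian block matrix. The necessity of the hypothesis on the spectrum is derived from their description of how eigenvalues move under such perturbations \cite[Theorem 4.14 and Lemma 5.3]{RB}.

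In this paper we prove the theorem with none of these steps. A point $\lambda$ inside a parabola is the midpoint of a chord with end points $\lambda\pm\delta$, and
\begin{equation}\label{two}
\begin{bmatrix}\lambda&\delta\\ \delta&\lambda\end{bmatrix}
\quad\text{is normal with eigenvalues }\lambda\pm\delta .
\end{equation}
Thus each interior eigenvalue costs one row and one column. The only tools are the spectral theorem and Taylor's formula for a scalar quadratic. The proof also gives all eigenvalues and eigenvectors of the augmentation in closed form.

Realizing a point of a segment as a diagonal entry of a $2\times2$ normal matrix is a known device. Choi, Kribs and \.Zyczkowski \cite[Section 3]{CKZ} use direct sums of such blocks under the name {\em eigenvalue pairing}. Holbrook, Mudalige and Pereira \cite[Proposition 6]{HMP} construct normal compressions from arbitrary partitions of the spectrum. In those papers the large matrix is given and is compressed. Our contribution is the observation that the same device, run backwards with bisected chords, proves the theorem of \cite{RB}. We are not aware of an earlier proof of that theorem other than the original one.

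The proof in \cite{RB} produces a family of augmentations, and \cite[Remark 5.8]{RB} explains that this family is essentially complete. So that nothing is lost, we also prove an exact form of this statement. For that part we keep the block computation of \cite[Section 5.1.1]{RB}, and show that it needs neither perturbation theory nor normality of $A$.

\subsection{Outline}
Section \ref{prel} fixes the parabola, and Section \ref{main} contains the whole proof of the main theorem. In Section \ref{further} we describe all augmentations with eigenvalues on the parabola. We also settle existence for other curves, including the polynomial curves of higher degree that were left aside in \cite[Section 5.2]{RB}. Section \ref{ill} gives examples.

\subsection{Notation}
Matrices are complex, and eigenvalues are counted with multiplicity. Furthermore,
\begin{itemize}
\item $\sigma(A)$ is the spectrum of $A$, and $e_1,\dots,e_p$ are the columns of the identity matrix $I_p$;
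\item $\re A=(A+A^*)/2$ and $\im A=(A-A^*)/(2i)$, both of which are Hermitian;
\item $\conv\Gamma$ is the convex hull of a set $\Gamma\subset\CC$;
\item an {\em $m$-augmentation} of an $n\times n$ matrix $A$ is a square matrix $A_+$ of order $n+m$ with leading principal submatrix $A$. For $m=0$ this means $A_+=A$.
\end{itemize}

\section{Preliminaries}\label{prel}
We use the spectral theorem in its usual form: a matrix is normal if and only if it has an orthonormal basis of eigenvectors.

Our setting is that of \cite[Section 5.1]{RB}. Fix $\theta\in\CC$ with $|\theta|=1$ and a real polynomial $\pi(x)=r_0+r_1x+r_2x^2$ with $r_2>0$, and put
\begin{equation}
q(x)=\theta\bigl(x+i\pi(x)\bigr),\qquad \Cu=\{q(x) : x\in\RR\}.
\end{equation}
Every parabola in $\CC$ has this form. Write $a=i\theta r_2$ for the coefficient of $x^2$ in $q$. The open convex side of $\Cu$ is then
\begin{equation}\label{inside}
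\Cu_+=\{\theta(x+iy) : x\in\RR,\ y>\pi(x)\}=\{q(x)+as^2 : x\in\RR,\ s>0\}.
\end{equation}

\section{Augmentation with eigenvalues on a parabola}\label{main}
The following is \cite[Theorem 5.7]{RB}.

\begin{Th}\label{thm}
Let $A$ be a normal $n\times n$ matrix with $\sigma(A)\subset\Cu\cup\Cu_+$, and let $p$ be the number of its eigenvalues in $\Cu_+$. Then $A$ has a normal $p$-augmentation $A_+$ with $\sigma(A_+)\subset\Cu$.
\end{Th}
\begin{pf}
Let $Au_j=\lambda_ju_j$ with $u_1,\dots,u_n$ orthonormal and $\lambda_1,\dots,\lambda_p\in\Cu_+$. For $j\le p$, write $\lambda_j=q(x_j)+as_j^2$ as in (\ref{inside}) and put $\delta_j=s_jq'(x_j)$. By Taylor's formula,
\begin{equation}\label{chord}
\lambda_j\pm\delta_j=q(x_j)\pm s_jq'(x_j)+as_j^2=q(x_j\pm s_j)\in\Cu .
\end{equation}
With $U_p=[u_1,\dots,u_p]$, $\Lambda=\diag(\lambda_1,\dots,\lambda_p)$ and $\Delta=\diag(\delta_1,\dots,\delta_p)$, define
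\begin{equation}\label{aug}
A_+=\begin{bmatrix}A&U_p\Delta\\ \Delta U_p^*&\Lambda\end{bmatrix}.
\end{equation}
Then
\[
A_+\begin{bmatrix}u_j\\ \pm e_j\end{bmatrix}=(\lambda_j\pm\delta_j)\begin{bmatrix}u_j\\ \pm e_j\end{bmatrix}\quad(j\le p),
\qquad
A_+\begin{bmatrix}u_j\\ 0\end{bmatrix}=\lambda_j\begin{bmatrix}u_j\\ 0\end{bmatrix}\quad(j>p).
\]
These $n+p$ eigenvectors are mutually orthogonal, so $A_+$ is normal, and the corresponding eigenvalues all lie on $\Cu$.
\end{pf}

\section{Further augmentations}\label{further}
The main theorem is now proved. This section adds two complements, which are independent of each other.

\subsection{All augmentations with eigenvalues on a parabola}\label{all}
Every square matrix $A$, normal or not, can be written in exactly one way as
\begin{equation}\label{XD}
A=q(X)+aD\qquad\text{with $X$ and $D$ Hermitian.}
\end{equation}
Indeed, (\ref{XD}) says that $\ol\theta A=X+i(\pi(X)+r_2D)$. This holds if and only if $X=\re(\ol\theta A)$ and $r_2D=\im(\ol\theta A)-\pi(X)$.

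\begin{Th}\label{thall}
Let $A$ be any $n\times n$ matrix, written as in {\rm(\ref{XD})}. Its normal $m$-augmentations with spectrum on $\Cu$ are exactly the matrices
\begin{equation}\label{family}
A_+=q\left(\begin{bmatrix}X&Z\\ Z^*&M\end{bmatrix}\right)\qquad\text{with }ZZ^*=D\text{ and }M=M^*,
\end{equation}
where $Z$ is $n\times m$ and $M$ is $m\times m$. Distinct pairs $(Z,M)$ give distinct augmentations.
\end{Th}
\begin{pf}
By the spectral theorem, $A_+$ is normal with spectrum on $\Cu$ if and only if $A_+=q(H)$ for a Hermitian $H$. This $H$ is unique, since $H=\re(\ol\theta A_+)$. Let $[X_1,\,Z]$ be its first block row. The leading block of $H^2$ is $X_1^2+ZZ^*$, so that of $q(H)$ is $q(X_1)+aZZ^*$. By the uniqueness in (\ref{XD}), this equals $A$ if and only if $X_1=X$ and $ZZ^*=D$.
\end{pf}

For normal $A$ we obtain Corollaries 5.5 and 5.6 and Remark 5.8 of \cite{RB}, including the fact that $p$ in Theorem \ref{thm} cannot be lowered.

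\begin{Co}\label{cor}
Let $A$ be normal with exactly $p$ eigenvalues in $\Cu_+$. It has a normal $m$-augmentation with spectrum on $\Cu$ if and only if $\sigma(A)\subset\Cu\cup\Cu_+$ and $m\ge p$. In that case, in the notation of Section {\rm\ref{main}}, these augmentations are the matrices {\rm(\ref{family})} with
\begin{equation}\label{Z}
Z=U_pSQ,\qquad S=\diag(s_1,\dots,s_p),
\end{equation}
where $Q$ is any $p\times m$ matrix with $QQ^*=I_p$. Their off-diagonal blocks vanish if and only if $p=0$.
\end{Co}
\begin{pf}
Write $A=U\diag(\lambda_j)U^*$ with $U$ unitary, and $\lambda_j=q(x_j)+ad_j$ with $x_j,d_j\in\RR$. The uniqueness in (\ref{XD}) gives $X=U\diag(x_j)U^*$ and $D=U\diag(d_j)U^*$. If $ZZ^*=D$, then all $d_j\geq0$, which means $\sigma(A)\subset\Cu\cup\Cu_+$. It follows that $D=U_pS^2U_p^*$ and $m\ge\rank D=p$. The range of $Z$ equals that of $ZZ^*$, which is that of $U_p$. Hence $Z=U_pSQ$ with $Q=S^{-1}U_p^*Z$, and $QQ^*=I_p$.

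Conversely, if $\sigma(A)\subset\Cu\cup\Cu_+$ and $m\ge p$, then matrices (\ref{Z}) exist and each satisfies $ZZ^*=D$. Finally, $A_+=q(H)$ is block diagonal if and only if $H=\re(\ol\theta A_+)$ is. This means $Z=0$, or equivalently $p=0$.
\end{pf}

\begin{rem}{\rm
For $m=p$ the matrix $Q$ is unitary, and we obtain the family constructed in \cite{RB}. The matrix (\ref{aug}) is its member with $Q=I_p$ and $M=\diag(x_1,\dots,x_p)$. The matrix $D$ plays the role that $I-AA^*$ plays for the circle in Halmos's unitary dilation of a contraction \cite{Hal}.}
\end{rem}

\subsection{Other curves}\label{other}
The block computation of Section \ref{all} becomes unwieldy already for cubics; see \cite[Section 5.2]{RB}. The proof of Theorem \ref{thm} carries over, because it only needs a chord through each eigenvalue. Let $\Gamma$ be the image of a continuous map $\gamma:\RR\to\CC$. The next lemma is a planar case of a theorem of Fenchel \cite{Fen}, and we include a proof.

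\begin{Le}\label{fen}
Each $\lambda\in(\conv\Gamma)\setminus\Gamma$ lies on a segment with both end points on $\Gamma$.
\end{Le}
\begin{pf}
Choose a continuous argument $\varphi(x)$ of $\gamma(x)-\lambda$. Zero is a convex combination of finitely many numbers $\gamma(x_k)-\lambda$, so these do not lie in one open half plane bounded by a line through zero. Hence two of the angles $\varphi(x_k)$ differ by at least $180^\circ$. By the intermediate value theorem, two values $\varphi(x)$ and $\varphi(y)$ differ by exactly $180^\circ$. Then $\lambda$ lies between $\gamma(x)$ and $\gamma(y)$.
\end{pf}

\begin{Th}\label{thcurve}
A normal matrix $A$ has a normal augmentation with spectrum on $\Gamma$ if and only if $\sigma(A)\subset\conv\Gamma$. In that case it has such a $p$-augmentation, where $p$ is the number of eigenvalues of $A$ that are not on $\Gamma$.
\end{Th}
\begin{pf}
Let $A_+$ be a normal augmentation. Each eigenvalue of $A$ equals $w^*A_+w$, where $w$ is a unit eigenvector of $A$ padded with zeros. By the spectral theorem, it is therefore a convex combination of eigenvalues of $A_+$. This proves necessity.

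Conversely, let $Au_j=\lambda_ju_j$ with $u_1,\dots,u_n$ orthonormal and $\lambda_1,\dots,\lambda_p\notin\Gamma$. For $j\le p$, Lemma \ref{fen} gives $\alpha_j,\beta_j\in\Gamma$ and real $b_j,c_j$ with
\[
\lambda_j=b_j^2\alpha_j+c_j^2\beta_j,\qquad b_j^2+c_j^2=1 .
\]
Define $A_+$ by (\ref{aug}), but now with $\Delta=\diag\bigl(b_jc_j(\alpha_j-\beta_j)\bigr)$ and $\Lambda=\diag(c_j^2\alpha_j+b_j^2\beta_j)$. Then
\[
\begin{bmatrix}b_ju_j\\ c_je_j\end{bmatrix},\quad
\begin{bmatrix}c_ju_j\\ -b_je_j\end{bmatrix}\quad(j\le p),\qquad
\begin{bmatrix}u_j\\ 0\end{bmatrix}\quad(j>p)
\]
form an orthonormal basis of eigenvectors of $A_+$. The corresponding eigenvalues $\alpha_j$, $\beta_j$ and $\lambda_j$ lie on $\Gamma$.
\end{pf}

\begin{Co}
Let $\Gamma=\{\theta(x+if(x)) : x\in\RR\}$, where $f$ is a real polynomial of odd degree at least three. Every normal matrix with exactly $p$ eigenvalues off $\Gamma$ has a normal $p$-augmentation with spectrum on $\Gamma$.
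\end{Co}
\begin{pf}
Each nontrivial real linear combination of $x$ and $f(x)$ has odd degree and thus takes all real values. So $\Gamma$ lies in no closed half plane. Every convex proper subset of $\CC$ does lie in one, and hence $\conv\Gamma=\CC$.
\end{pf}

\section{Illustrations}\label{ill}

\subsection{An example for Section \ref{main}}
We take the data of \cite[Section 6.3]{RB}, namely $A=\diag(5i,\,1,\,2+2i)$ and $q(x)=x+i(1-x)^2$, so that $a=i$. The eigenvalue $1=q(1)$ lies on $\Cu$. The other two are $5i=q(0)+i\cdot2^2$ and $2+2i=q(2)+i\cdot1^2$. Thus $\delta_1=2q'(0)=2-4i$ and $\delta_2=q'(2)=1+2i$, and (\ref{aug}) becomes
\[
A_+=\left[\begin{array}{ccc|cc}
5i&0&0&2-4i&0\\
0&1&0&0&0\\
0&0&2+2i&0&1+2i\\ \hline
2-4i&0&0&5i&0\\
0&0&1+2i&0&2+2i
\end{array}\right].
\]
The eigenvalue $5i$ splits into $q(2)=2+i$ and $q(-2)=-2+9i$. The eigenvalue $2+2i$ splits into $q(3)=3+4i$ and $q(1)=1$.

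\subsection{An example for Section \ref{further}}
For a parabola the number $p$ is minimal by Corollary \ref{cor}. In Theorem \ref{thcurve} it need not be. Let $\gamma(x)=x+i(x^3-3x)$ and $A=\diag(1,-1)$. Neither eigenvalue is on $\Gamma$, so $p=2$. Nevertheless, the Hermitian $1$-augmentation
\[
A_+=\left[\begin{array}{rr|r}1&0&1\\0&-1&1\\ \hline 1&1&0\end{array}\right]
\]
has eigenvalues $0$ and $\pm\sqrt3$, which all lie on $\Gamma$. Here one line meets the curve three times, which cannot happen for a parabola.

\end{document}
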